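\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf The Price of Timers in Two-Hop Relay Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-hop routing with independent Poisson contacts of arbitrary
rates. At most $k$ relays may hold the message at any time, on every sample
path, and the source acts only by stamping copies with expiry times. For large
$k$ we determine, up to constant factors, the worst-case fraction of the
delivery probability that is lost relative to a controller able to delete
copies remotely. It is $\Theta(\log^2k/k)$ when the rates are known. It is
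$\Theta(1/\log k)$ when the source knows nothing about the network in advance
and learns a relay's rate to the destination on meeting it. The policies that
attain these orders serve all deadlines at once. Open-loop timers, including
those computed from the mean dynamics, lose $\Omega(1/\sqrt k)$ in the worst
case.
\end{abstract}

\section{Introduction}

A delay tolerant network (DTN) delivers a message by storing it in mobile nodes
until one of them meets the destination. Flooding gives the shortest delay but
fills the memory of the whole network. Under two-hop routing \cite{GT02} only
the source creates copies, and timers remove them from the relays \cite{ANA}.
When relays differ, timers also let the source replace a mediocre relay, met
early, by a better one met later. The difficulty is that a copy is out of reach
once it has been handed over. Its timer must be set before the source knows
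when the better relay will appear.

Altman, Ba\c{s}ar and De Pellegrini \cite{ABD09} treated the control of timers
as a linear quadratic problem for the expected number of copies in each class.
They observed that the source can implement the control by time-stamping, and
they raised two further issues. Constraints that hold for the averages can fail
on a sample path, and the source may know neither the number of relays nor the
contact rates. Our objective is to find what time-stamps can achieve under a
sample-path limit on the number of copies, with and without that knowledge.

Much of the work on DTN control concerns a budget on expected energy. Threshold
forwarding is optimal in the fluid model \cite{ABD10}, and fluid limits give
asymptotically optimal open-loop policies \cite{SAKS}. Basilico et al.\
\cite{BGGC} approximate the best open-loop forwarding policy for finite
multi-class populations with given timers. Unknown parameters have been handled
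by stochastic approximation \cite{ANDM,CDEA}, and forwarding by relative quality
was introduced in \cite{ECCD}. We know of no earlier bound, uniform over
networks, on the gap between timers and remote deletion.

The closest mathematical problem is the prophet inequality over time of Abels,
Pitschmann and Schmand \cite{APS}. There, one slot is committed to i.i.d.\
values for chosen durations and compared with the running maximum. The best
ratio for long horizons is about $0.609$ \cite{PV}. Our problem is a $k$-slot
counterpart with a finite, heterogeneous population whose members can return.
Logarithmic regret is known for selection problems in which capacity is never
released \cite{Lueker,Bray}, and for overloaded loss systems with fixed types
and uncontrolled holding times \cite{XGK}. Our first lower bound starts from the
Lagrangian accounting used in that literature. For unknown rates we use the
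estimator of unseen species of Good and Toulmin \cite{GT56} and Efron and
Thisted \cite{ET}, its analysis by Orlitsky, Suresh and Wu \cite{OSW}, and the
moment matching method of Wu and Yang \cite{WY}.

In this paper we show that, with known rates, feedback at the source makes
timers almost as good as remote deletion. With a large limit $k$, the loss is
at most of order $\log^2k/k$ in every Poisson network, and this order cannot be
improved. Without the rates, the best worst-case loss is of order $1/\log k$.
The next section gives the model, and Section~\ref{sec:control} states the
results. Section~\ref{sec:known} constructs the policy for known rates, and
Section~\ref{sec:limits} proves the corresponding lower bounds. Unknown rates
are treated in Section~\ref{sec:blind}, and Section~\ref{sec:conclusion}
concludes.

\section{The Model}\label{sec:model}

A \emph{network} consists of a source, a destination and $N$ relays. Relay $i$
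meets the source at rate $a_i>0$ and the destination at rate $b_i\ge0$. All
contact processes are Poisson and independent. This is the multi-class model of
\cite{ABD09}, with no restriction on the number or the sizes of the classes. We
number the relays so that $b_1\ge\dots\ge b_N$, and put $b_{N+1}=0$. The first
contact of relay $i$ with the source occurs at time $\sigma_i$.

The source has a message at time $0$. Relays receive copies only from the
source, and the message is delivered when a relay holding a copy meets the
destination. \emph{At most $k$ relays may hold a copy at any time.} Decisions do
not depend on contacts with the destination.

Let $R(t)$ be the sum of $b_i$ over the holders at time $t$. The probability of
delivery by a deadline $\tau$ is
\begin{equation}\label{eq:D}
D(\tau)=\E\big[1-e^{-A(\tau)}\big],\qquad A(\tau)=\int_0^\tau R(t)\,dt .
\end{equation}

The \emph{ideal controller} can delete any copy at any moment. It keeps the
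message at the $k$ best relays met so far, or at all of them if there are
fewer. We write $R^*,A^*,D^*$ for its quantities. Every way of managing the
copies has $R\le R^*$ on every path, so $D\le D^*$. Since $R^*$ is
nondecreasing,
\begin{equation}\label{eq:convex}
A^*(\lambda\tau)\le\lambda A^*(\tau),\qquad 0\le\lambda\le1 .
\end{equation}
We shall also use $1-e^{-\lambda z}\ge\lambda(1-e^{-z})$ for such $\lambda$ and
$z\ge0$.

\begin{remark}
We work with the exact probability (\ref{eq:D}). Since $e^{-z}$ is convex, the
mean-field expression $1-e^{-\E A(\tau)}$ is an upper bound on it. Inequality
(4) of \cite{ABD09} should be read in this direction.
\end{remark}

\section{Controlling the Timers}\label{sec:control}

Under a \emph{timer policy} the source observes its own contacts and may
randomize. On meeting a relay it may hand over a copy stamped with an expiry
time, or restamp that relay's copy. It has no other action. Thus it always knows
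how many copies are alive. A copy that is withheld because $k$ copies are alive
is said to be \emph{blocked}. We distinguish three classes.
\begin{enumerate}
\item {\bf General policies} may use $N$, all the rates and the whole history of
the source.
\item {\bf Open-loop policies} may also use $N$ and the rates. However, the
stamp offered to a relay depends only on its index, its own contacts with the
source and its own independent coins. The offer is carried out unless it is
blocked. This class contains time-dependent forwarding probabilities and the
time-dependent discarding rates of \cite{ABD09}.
\item {\bf Blind policies} know only $k$. At a contact the source learns the
relay's $b_i$, and whether and when it has met this relay before.
\end{enumerate}

Throughout, $L=\log k$ is the natural logarithm, and $c,C$ are positive absolute
constants that may change from line to line. In all statements $k$ exceeds a
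suitable absolute constant.

\begin{theorem}[Known rates]\label{th:known}
(a) For every network there is a timer policy such that, with
$\varepsilon=CL^2/k$ and for all $\tau>0$,
\[
D(\tau)\ge(1-\varepsilon)D^*(\tau)\qquad\text{and}\qquad
D(\tau)\ge D^*\big((1-\varepsilon)\tau\big)-k^{-8}.
\]
(b) There is a network in which every timer policy has
$D(2)\le D^*(2)-cL^2/k$.
\end{theorem}

\begin{theorem}[Open loop]\label{th:open}
There is a network in which every open-loop policy has
$D(2)\le D^*(2)-c/\sqrt k$.
\end{theorem}

\begin{theorem}[Unknown rates]\label{th:blind}
(a) There is a blind policy with $D(\tau)\ge(1-C/L)D^*(\tau)$ for every network
and every $\tau>0$.

(b) For every blind policy there is a network in which $D(4)\le D^*(4)-c/L$.
\end{theorem}

The lower bounds cover policies designed for the stated deadline. Since
$D^*\le1$, they also bound the relative loss.

We need two lemmas, both proved in the Appendix. The \emph{data} $\omega_i$ of
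relay $i$ are its contacts with the source, together with any independent coins
attached to it.

\begin{lemma}\label{lem:conc}
Suppose each relay contributes at most one point of $\mathbb R$ or
$\mathbb R^2$, as a function of its data, and the expected number of points is
at most $k^4$. With probability at least $1-k^{-20}$, every interval or
axis-parallel rectangle with expected count $\mu$ has count within
$C(\sqrt{\mu L}+L)$ of $\mu$. This remains true, with the same $\mu$,
conditionally on the data of any two relays. The unconditional statement also
holds for a Poisson process of total mean at most $k^4$.
\end{lemma}

The second lemma lets us discard rare events even when $D^*$ is itself very
small.

\begin{lemma}\label{lem:rare}
If an event $\mathcal B$ satisfies $\P(\mathcal B\mid\omega_i)\le\delta$ for
every $i$, then $\E[\one_{\mathcal B}(1-e^{-A^*(\tau)})]\le Ck\delta D^*(\tau)$.
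\end{lemma}

\section{Solution for Known Rates}\label{sec:known}

A schedule fixed in advance keeps a \emph{core} of the best relays met so far.
The size of the core fluctuates, so it must leave up to order $\sqrt{kL}$ slots
free. These slots are lent out by $O(L)$ \emph{levels}, which work on shorter
and shorter time scales. Each level measures what the previous ones left free,
and fills most of it with relays slightly worse than those of the core. A faster
level must accept worse relays, but it needs fewer of them.

In this section we use logarithmic time $x=\log t$. The source also simulates
fictitious relays $N+1,N+2,\dots$, with $a_i=1$ and $b_i=0$. We first define a
\emph{ledger} of real and fictitious relays, without enforcing the limit $k$.
The design uses absolute constants $B,C_1,C_2,C_3$, chosen large in this order.

\subsection{The core}

Let
\[
p_i(x)=1-\exp(-a_ie^x),\qquad m(\theta,x)=\int_0^\theta p_{\lceil r\rceil}(x)\,dr,
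\qquad k'=k-\lceil C_3L^2\rceil .
\]
A dot denotes $\partial/\partial x$. Let $v(x)=\dot m(\theta,x)$, where $\theta$
solves $m(\theta,x)=k'$. This measures how fast the set of best relays is being
renewed. Put
\[
V(x)=\max\{v(x),V_0\},\qquad V_0=64C_1^2L^3 .
\]
These functions are locally Lipschitz, and statements on derivatives are meant
almost everywhere. We claim that
\begin{equation}\label{eq:V}
V\le k,\qquad -2LV\le V'\le V .
\end{equation}
Indeed, with $y_i=a_ie^x$ we have $\dot p_i=y_ie^{-y_i}\le p_i$ and
$\ddot p_i=(1-y_i)\dot p_i$. Thus $v\le k'$. Implicit differentiation gives
$v'=\ddot m-v\,\dot p_{\lceil\theta\rceil}/p_{\lceil\theta\rceil}$, so
\[
-\int_0^\theta y_{\lceil r\rceil}^2e^{-y_{\lceil r\rceil}}\,dr\le v'\le v .
\]
The part of the integral with $y\le L$ is at most $Lv$. The remaining range has
length at most $2k$, and the integrand there is at most $L^2/k$. This proves
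(\ref{eq:V}).

Let $J=\lceil\log_Bk\rceil\le L$. For $0\le j\le J$ define the time scale and
the reserve of level $j$ by
\[
s_j=B^{-j}/L,\qquad \rho_j(x)=C_1\big(B^{-3j/4}+\sqrt{s_j}\big)\sqrt{LV(x)} .
\]
Then
\begin{equation}\label{eq:rho}
B^{1/2}\le\rho_{j-1}/\rho_j\le B^{3/4},\qquad |\rho_0'|\le L\rho_0\le V/4,
\qquad \rho_J\le2C_1 .
\end{equation}

Define the threshold $\Theta(x)$ by $m(\Theta(x),x)=k'-\rho_0(x)$, and let
\[
F=-\Theta'p_{\lceil\Theta\rceil}=\dot m(\Theta,x)+\rho_0' .
\]
We have $v-\rho_0\le\dot m(\Theta,x)\le v$, and $\rho_0'=0$ where $V=V_0$.
Hence
\begin{equation}\label{eq:F}
0<F\le2V,\qquad\text{and}\qquad F\ge V/2\ \text{ where } V>V_0 .
\end{equation}
In particular $\Theta$ is strictly decreasing.

Give relay $i$ an independent label $\theta_i$, uniform on $(i-1,i)$. Its
\emph{base expiry} $\eta_i$ is the time at which $\Theta$ crosses $\theta_i$, or
$\infty$ if this never happens. The relay is in the core at time $x$ if it has
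been met and $x<\eta_i$. The size $X_0(x)$ of the core has mean $k'-\rho_0(x)$.
Entries to the core have mean density $\dot m(\Theta,x)\le V$, and exits have
mean density $F$.

\subsection{The extensions}

Each relay with $\eta_i<\infty$ gets at most one \emph{designated contact}
$d_i$, at which it may be granted extra time. Put $f=p_i(\eta_i)/5$. On
$[\eta_i-1,\eta_i+1]$, thin its contacts to intensity $f/(1-f(x-\eta_i+1))$, and
let $d_i$ be the first retained contact, if there is one. This is possible,
because that intensity is at most $p_i(\eta_i)/3\le a_ie^x$. Given $\eta_i$, the
time $d_i$ has density $f$ on the interval. Therefore the pairs $(\eta_i,d_i)$
have mean density $F(\eta)/5$ on $\{|\eta-d|\le1\}$.

Let $\Phi$ be an antiderivative of $V$. For $1\le j\le J$ put
\[
w_j=60\rho_{j-1}/s_j,\qquad \ell_j=\min\{s_j,\,w_j/V\},\qquad
\kappa_j=\rho_{j-1}w_j/V .
\]
The number $\kappa_j$ does not depend on $x$, and will be the cost of level
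$j$. Substitution gives
\begin{equation}\label{eq:kappa}
\kappa_j\le120BC_1^2\big(L^2B^{-(j-1)/2}+L\big),\qquad
\sum_{j=1}^J\kappa_j\le360BC_1^2L^2 .
\end{equation}
By (\ref{eq:V}), if $B$ is large, each of $V,\rho_j,w_j,\ell_j$ varies by at
most $1\%$ over any interval of length $5s_1$.

Relay $i$ is a \emph{candidate of level $j$} if
\[
\eta_i-d_i\in(s_j/2,\,s_j]\qquad\text{or}\qquad
\Phi(d_i)-\Phi(\eta_i)\in\big(w_j(d_i)/2,\,w_j(d_i)\big].
\]
Since $s_j/s_{j+1}\ge2$ and $w_{j+1}/w_j\ge B^{1/4}\ge2$, a relay is a candidate
of at most one level. Its \emph{start time} is $z_i=\max\{d_i,\eta_i\}$. Let
$\Lambda_j$ be the mean density of the start times of level $j$. If the
candidate is accepted, it receives an \emph{extension} from $z_i$ until the time
$x$ at which $\int_{z_i}^x\ell_j^{-1}=1$. The extension lasts at most $s_j$.

Let $X_j(x)$ count the running extensions of level $j$, and let
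$G_j=k'-X_0-\dots-X_j$ be the room left after level $j$. The \emph{command}
$\varphi_j$ is continuous and linear between consecutive multiples of $s_j$. For
each integer $n$,
\begin{equation}\label{eq:command}
\varphi_j\big((n+2)s_j\big)=G_{j-1}(ns_j)-\lceil\rho_j(ns_j)\rceil,
\quad\text{clipped to }\big[0,\lfloor2\rho_{j-1}(ns_j)\rfloor\big].
\end{equation}
Using its own uniform coin, a candidate is accepted with probability
\[
\min\Big\{1,\ \frac{\varphi_j(z_i)}{\ell_j(z_i)\Lambda_j(z_i)}\Big\}.
\]
The value $\varphi_j(z_i)$ uses only observations made before
$z_i-s_j\le d_i$, so the decision can be taken at the designated contact. The
definition is recursive in $j$, and each decision involves finitely many relays.

The ledger consists of the core and the running extensions. No relay appears in
it twice, and its size is $X=X_0+\dots+X_J$. At each contact with a real relay
in the ledger, the source stamps a copy with the currently known end of that
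relay's uninterrupted stay in the ledger, unless the copy is blocked. This is a
timer policy, and it always respects the limit $k$. All holders are in the
ledger, so blocking at time $x$ requires $X(x)>k$.

\begin{proposition}\label{prop:ledger}
The constants can be chosen so that the following holds for every $x_0$. With
probability at least $1-k^{-10}$, even conditionally on the data of any two
relays, all $x\in[x_0-2L,x_0]$ satisfy
\[
k-3C_3L^2\le X(x)\le k,\qquad X_j(x)\le C\big(\rho_{j-1}(x)+L\big)\quad(1\le j\le J).
\]
\end{proposition}

The proof is given in the Appendix.

\subsection{The delivery probability}

\begin{proof}[Proof of Theorem~\ref{th:known}(a)]
Let $x_0=\log\tau$ and $n_0=\lceil\Theta(x_0)\rceil$. Let $\mathcal B$ be the
event that at least one of the following occurs:
\begin{itemize}
\item the conclusion of Proposition~\ref{prop:ledger} fails;
\item a real relay in the core at time $x_0-2L$ was blocked at its first contact;
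\item fewer than $k/4$ of the first $n_0$ relays have $\sigma_i\le\tau/2$.
\end{itemize}
Condition on $\omega_i$. For the second event, condition also on the data of the
relay in question, and apply the proposition at its first contact. A union bound
gives probability at most $(k+1)k^{-10}$. The count in the third event has mean
at least $m(n_0,x_0)/2\ge0.45k$, so that event has probability at most
$e^{-ck}$. Thus $\P(\mathcal B\mid\omega_i)\le k^{-8}$.

Work outside $\mathcal B$. During $[x_0-L,x_0]$ every real relay in the ledger
then holds a copy. Fix $n\le N$, and let $H_n$ and $H_n^*$ count the holders
among the first $n$ relays under our policy and the ideal one. Let $x_n$ be the
time at which $\Theta$ crosses $n$, or $\infty$. Before $x_n$ all those of the
first $n$ relays that have been met are in the core, so $H_n=H_n^*$.

After $x_n$ the core lies within the first $n$ relays. Hence $H_n^*-H_n$ is at
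most $3C_3L^2$ plus the number of running extensions of relays $i>n$. Such a
relay has $\eta_i\le x_n$. If its extension has level $j$ and is running at $x$,
then $x\le\eta_i+2$. Also, both $\Phi(z_i)-\Phi(\eta_i)$ and
$\Phi(x)-\Phi(z_i)\le\int_{z_i}^xw_j/\ell_j$ are at most $1.01w_j(x)$. So $x$
belongs to
\[
U_j=\{x\in[x_n,x_n+2]:\ \Phi(x)-\Phi(x_n)\le3w_j(x)\}.
\]
Let $\bar x=\max U_j$. Since $V'\le V$, we have $w_j\ge w_j(\bar x)/e$ on
$[x_n,\bar x]$. Therefore
\[
\int_{U_j}\rho_{j-1}\,dx=\kappa_j\int_{U_j}\frac V{w_j}\,dx
\le e\kappa_j\frac{\Phi(\bar x)-\Phi(x_n)}{w_j(\bar x)}\le3e\kappa_j .
\]
Return to ordinary time, where $dt\le\tau\,dx$. Proposition~\ref{prop:ledger}
and (\ref{eq:kappa}) give
\[
\int_{\tau/k}^\tau(H_n^*-H_n)\,dt\le CL^2\tau .
\]
The left side is zero if $n<n_0$. If $n\ge n_0$, then
$\int_{\tau/k}^\tau H_n^*\,dt\ge k\tau/8$. Now $R=\sum_n(b_n-b_{n+1})H_n$, and
likewise for $R^*$. Summing over $n$ and using (\ref{eq:convex}) with
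$\lambda=1/k$, we obtain
\[
A(\tau)\ge(1-CL^2/k)A^*(\tau)\qquad\text{outside }\mathcal B .
\]
The first assertion follows from Lemma~\ref{lem:rare}. The second follows from
(\ref{eq:convex}) and $\P(\mathcal B)\le k^{-8}$.
\end{proof}

\begin{remark}
The policy uses the $b_i$ only through their order. Scaling them to zero gives
$\E A(\tau)\ge(1-CL^2/k)\E A^*(\tau)$, which is a $k$-slot prophet inequality
over time for this arrival model.
\end{remark}

\section{Limits of Timer Control}\label{sec:limits}

Take $N=k^4$, $a_i=2k/N$, $b_i=(2-2i/N)/k$ and $\tau=2$. Since $A^*(2)\le4$,
\begin{equation}\label{eq:linear}
D^*(2)-D(2)\ge e^{-4}\,\E[A^*(2)-A(2)].
\end{equation}
Generate the contacts from a Poisson process of points $(t,q)$ with intensity
$k$ on $[0,2]^2$, where a point is a contact with relay $\lceil Nq/2\rceil$. Some
relay is met twice with probability $O(k^{-2})$. Up to an error $O(k^{-2})$ in
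(\ref{eq:linear}), we may therefore treat each point as a new relay with
$b=(2-q)/k$ that is never met again. A given policy is followed until the first
repetition. After that, a general policy takes no further action, and an
open-loop policy keeps treating each point as a first contact.

Let $\mathcal C$ be the event of Lemma~\ref{lem:conc} for this Poisson process.
Its complement contributes $o(1)$ to the expectations below, by the
Cauchy--Schwarz inequality.

For $u\in[1,2]$, call a point \emph{good at $u$} if $t\le u$ and $q\le1/u$. Let
$I(u)$ be the number of unused slots, and define the loss
\[
\Gamma(u)=\Big(2-\frac1u\Big)I(u)+\sum_{\text{good, not held}}\Big(\frac1u-q\Big)
+\sum_{\text{held, not good}}\Big(q-\frac1u\Big).
\]
The sum $kR(u)+\Gamma(u)=(2-1/u)k+\sum_{\rm good}(1/u-q)$ is the same for all
policies. On $\mathcal C$ the ideal controller has no unused slot. Its two sums
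have at most $C\sqrt{kL}$ terms, each at most $C\sqrt{L/k}$. Hence
\begin{equation}\label{eq:loss}
k\,\E[A^*(2)-A(2)]\ge\mathcal L-CL,\qquad
\mathcal L:=\E\int_1^2\Gamma(u)\,du .
\end{equation}

\subsection{General policies}

\begin{proof}[Proof of Theorem~\ref{th:known}(b)]
It suffices to show $\mathcal L\ge cL^2$, and we may assume $\mathcal L\le L^2$.
We show that the policy must keep a reserve on each of order $L$ time scales,
and that these reserves cost order $L$ per scale.

Let $h_j=4^{-j}k^{-1/2}$ for $0\le j<K$, where $K$ is maximal subject to
$h_{K-1}\ge k^{-3/4}$. Then $K\ge cL$ and $n_j:=kh_j\ge k^{1/4}$. Choose $u$
uniformly in $[1,3/2]$, independently of everything else. Put
\begin{align*}
S_j&=k-\#\{\text{copies issued by }u-h_j\text{ and alive at }u\}-n_j/u,\\
W_j&=\#\{\text{points good at }u\text{ that arrive in }(u-h_j,u]\}-n_j/u .
\end{align*}
Given $u$, the reserve $S_j$ is known at time $u-h_j$, and $W_j$ is an
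independent centered Poisson variable. By Stirling's formula there is an
absolute $\alpha>0$ with $\P(W_j\ge2\alpha\sqrt{n_jL}\mid u)\ge k^{-1/10}$.

\emph{A reserve is necessary.} Suppose that $S_j\le\alpha\sqrt{n_jL}$ and
$W_j\ge2\alpha\sqrt{n_jL}$. Then at least $\alpha\sqrt{n_jL}$ good points from
$(u-h_j,u]$ are not held at $u$, and they are never held later. Let
$\delta=n_j^{-1/2}$. On $\mathcal C$, at most $2\sqrt{n_j}$ of them have
$q\ge1/u-\delta$. So at least $\sqrt{n_j}$ of them have $q<1/u-\delta$. Each of
these contributes at least $\delta^2/4$ to $\int\Gamma$, during
$[u,u+\delta/2]$. A given point is counted only for $u$ in an interval of length
$h_j$. Consequently
\[
\mathcal L\ge\frac{k^{-1/10}\,\P(S_j\le\alpha\sqrt{n_jL})-k^{-20}}{8h_j\sqrt{n_j}} .
\]
Since $h_j\sqrt{n_j}\le k^{-1/4}$ and $\mathcal L\le L^2$, the probability in
the numerator is at most $1/2$. Thus
\begin{equation}\label{eq:reserve}
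\E S_j^+\ge\tfrac12\alpha\sqrt{n_jL}.
\end{equation}

\emph{The reserves are costly.} Let $T_j=(u-h_j,u-h_{j+1}]$, with $h_K=0$. Among
the points arriving in $T_j$, let $\Delta_j$ be the number held at $u$ minus the
number good at $u$. Put $Z_j=|\Delta_j|/\sqrt{n_j}$. Counting slots gives
$S_j=I(u)+W_j+\sum_{l\ge j}\Delta_l$. Since the $\sqrt{n_j}$ halve at each step,
\begin{equation}\label{eq:hardy}
\sum_j\frac{S_j^+}{\sqrt{n_j}}\le2k^{-1/8}I(u)+\sum_j\frac{|W_j|}{\sqrt{n_j}}
+2\sum_jZ_j .
\end{equation}
At least $|\Delta_j|$ points of $T_j$ appear in the sums defining $\Gamma(u)$.
On $\mathcal C$, if $Z_j\ge8$, at most $|\Delta_j|/2$ points of $T_j$ have
$|q-1/u|\le|\Delta_j|/(8n_j)$. The others contribute at least $Z_j^2/16$ in
total. So $\sum_jZ_j^2\le16\Gamma(u)+64K$ on $\mathcal C$.

We have $\E I(u)\le\E\Gamma(u)\le2\mathcal L$ and $\E|W_j|\le\sqrt{n_j}$. Take
expectations in (\ref{eq:hardy}), and use (\ref{eq:reserve}) and the
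Cauchy--Schwarz inequality:
\[
\tfrac12\alpha K\sqrt L\le o(1)+K+2\sqrt{K(32\mathcal L+64K)} .
\]
Hence $\mathcal L\ge cKL\ge cL^2$.
\end{proof}

\subsection{Open-loop policies}

\begin{proof}[Proof of Theorem~\ref{th:open}]
The offered stamps are independent marks of the points. So the number $Y(u)$ of
offers covering $u$ is Poisson. Every Poisson variable satisfies
$\E|Y-k|\ge c\sqrt k$: either its mean is below $k/2$, or all its point
probabilities are at most $C/\sqrt k$.

Let $Q$ count the points that arrive by time $3/2$ and find $k$ copies alive.
For $u\le3/2$ we have $|Y(u)-k|\le I(u)+Q$. The coordinate $q$ of an arriving
point is independent of the past, so on average $\E Q/8$ of these points have
$q\le1/4$. Each such point contributes at least $1/4$ to $\Gamma$ throughout
$[3/2,2]$. Therefore
\[
\mathcal L\ge\int_1^{3/2}\E I(u)\,du+\frac{\E Q}{64}\ge c\sqrt k .
\]
Now apply (\ref{eq:linear}) and (\ref{eq:loss}).
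\end{proof}

\section{Control with Unknown Rates}\label{sec:blind}

To choose a stamp, a blind source must predict how many better relays it has not
yet met. This is the problem of unseen species, in which one can extrapolate
only by a logarithmic factor \cite{OSW}. We show that this factor determines the
loss.

\subsection{A blind policy}

The source breaks ties among the $b_i$ by independent random priorities. We
condition on these and number the relays accordingly. Let $N_n(t)$ count the
relays among the first $n$ that have been met by time $t$, and let $\mu_n(t)$ be
its mean. If relay $n$ has been met, $N_n(t)$ is its current \emph{rank}.

Let $M=\lfloor L/4\rfloor$. For $1\le r\le M$ let $Z_r$ be binomial with
parameters $M$ and $1/r$, and put
\[
g_r(j)=1-(1-r)^j\,\P(Z_r\ge j).
\]
Then $g_r(0)=0$, and $g_r(j)=1$ for $j>M$. If $Y$ is Poisson with mean $y$, then
\begin{equation}\label{eq:ET}
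|g_r(j)|\le1+2^M,\qquad
\big|\E g_r(Y)-(1-e^{-ry})\big|\le e^{-M/r}(1-e^{-ry}).
\end{equation}
These are the Efron--Thisted weights. The Appendix recalls the calculation of
\cite{OSW} that gives (\ref{eq:ET}). With $c_i(t)$ the number of contacts with
relay $i$ up to time $t$, define
\[
\widehat N_n(t,r)=\sum_{i\le n}g_r(c_i(t)).
\]
This predicts $N_n(rt)$. Relays not yet met contribute zero, so a blind source
can compute it.

On meeting relay $n$ at time $t$ with $N_n(t)\le k$, the source finds the
largest $r\in[1,M]$ such that
\begin{equation}\label{eq:rule}
\widehat N_n(t,r)\le(1-e^{-M/r})k-2k^{3/4}.
\end{equation}
It offers the stamp $rt$, and keeps the old stamp if that is later. It does
nothing if there is no such $r$, if $N_n(t)>k$, or if the copy is blocked.

\begin{proof}[Proof of Theorem~\ref{th:blind}(a)]
\emph{Accuracy.} Put $t_0=\tau/k^2$. Let $n_0$ be the first index with
$\mu_{n_0}(t_0)\ge2k$, or $N$ if there is none. By concavity,
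$\mu_{n_0}(M\tau)\le(2k+1)Mk^2\le k^4$. For each $j\le M+1$, apply
Lemma~\ref{lem:conc} to the points $(i,\text{time of the $j$th contact with }i)$
with $i\le n_0$ and time at most $M\tau$. Let $\mathcal B$ be the union of the
exceptional events, so that $\P(\mathcal B\mid\omega_i)\le k^{-19}$.

Outside $\mathcal B$, suppose $t\in[t_0,\tau]$ and $N_n(t)\le k$. Then
$n\le n_0$ and $\mu_n(t)\le2k$. The predictor is a linear combination of the
numbers of relays $i\le n$ with at least $j$ contacts, $1\le j\le M+1$. Its
coefficients are $g_r(j)-g_r(j-1)$, and $2^M\le k^{0.18}$. So, for all
$r\in[1,M]$,
\begin{equation}\label{eq:accuracy}
|\widehat N_n(t,r)-\mu_n(rt)|\le e^{-M/r}\mu_n(rt)+k^{3/4},\qquad
|N_n(rt)-\mu_n(rt)|\le k^{3/4}.
\end{equation}

\emph{Which relays are held.} By (\ref{eq:accuracy}), condition (\ref{eq:rule})
implies $N_n(rt)\le k$. Thus, during $[Mt_0,\tau]$, every relay that holds or is
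offered a copy has rank at most $k$, and no copy is blocked. Conversely,
(\ref{eq:accuracy}) shows that (\ref{eq:rule}) holds whenever
\begin{equation}\label{eq:sufficient}
N_n(rt)\le k-2ke^{-M/r}-4k^{3/4}.
\end{equation}
For a rank $\nu<k-4k^{3/4}$ put
\[
\epsilon(\nu)=\min\Big\{1,\ \frac1M\log\frac{3k}{k-\nu-4k^{3/4}}\Big\},
\]
and put $\epsilon(\nu)=1$ for the other ranks. This function is nondecreasing,
and comparison with an integral gives $\sum_{\nu\le k}\epsilon(\nu)\le Ck/L$.

Suppose a relay has rank $\nu\le k$ at time $u\in[\tau/k,\tau]$, and its last
contact was at a time $t>\epsilon(\nu)u$. Then $r=u/t$ is at most $M$ and
satisfies (\ref{eq:sufficient}), and $t\ge Mt_0$. Outside $\mathcal B$, the
relay therefore holds a copy until at least $u$.

\emph{The loss.} Put $\widetilde A(u)=A^*(u)-A^*(\tau/k)$. From $R\le R^*$ and
(\ref{eq:convex}),
\[
D(\tau)\ge\E\int_{\tau/k}^\tau e^{-\widetilde A(u)}R(u)\,du,\qquad
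\widetilde D:=\E\int_{\tau/k}^\tau e^{-\widetilde A(u)}R^*(u)\,du
\ge(1-1/k)D^*(\tau).
\]
Fix $u$ and $n$. Condition on the contacts of all other relays and on
$\sigma_n\le u$. This fixes the rank $\nu_n$ of relay $n$ at time $u$; write
$\epsilon=\epsilon(\nu_n)$. Given also $\sigma_n$, the probability that its last
contact occurred by time $\epsilon u$ is
$\one\{\sigma_n\le\epsilon u\}e^{-a_n(1-\epsilon)u}$. This is nonincreasing in
$\sigma_n$, and its mean is
\[
\frac{e^{a_n\epsilon u}-1}{e^{a_nu}-1}\le\epsilon .
\]
The factor $e^{-\widetilde A(u)}$ is a nondecreasing function of $\sigma_n$, so
the two are negatively correlated. It follows that
\[
\E\big[\one_{\mathcal B^c}e^{-\widetilde A(u)}(R^*(u)-R(u))\big]
\le\E\Big[e^{-\widetilde A(u)}\sum_{n:\ \sigma_n\le u,\ \nu_n\le k}b_n\epsilon(\nu_n)\Big]
\le\frac CL\,\E\big[e^{-\widetilde A(u)}R^*(u)\big].
\]
The last step is Chebyshev's sum inequality: the rates decrease with the rank,
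while $\epsilon$ increases. Integrate over $u$, and bound the contribution of
$\mathcal B$ by Lemma~\ref{lem:rare}. This gives
$D(\tau)\ge(1-C/L)\widetilde D-Ck^{-18}D^*(\tau)$, as required.
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{th:blind}(b)]
We build two random networks that look alike up to a time of order $1/L$, but
call for opposite timers. Now let $M=\lceil2L\rceil$. Let $\xi_0,\dots,\xi_M$ be
the extremal points of the Chebyshev polynomial $T_M$, moved affinely to
$[1,M^2+1]$. Lagrange interpolation gives weights with
$\sum_l\lambda_lP(\xi_l)=P(0)$ for all polynomials $P$ of degree at most $M$.
Their signs alternate, so
\[
\sum_l\lambda_l=1,\qquad\sum_l|\lambda_l|=T_M(1+2/M^2)\le\cosh2<4 .
\]
Let $\lambda^\pm$ be the positive and negative parts of this signed measure. The
mass $s$ of $\lambda^-$ is below $3/2$. The measures
$\pi^\pm=\frac12\big(\lambda^\pm+(3/2-s)\delta_1\big)$ have masses $5/4$ and
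$3/4$, and their moments of orders $1,\dots,M$ agree.

Under the law $\P^\pm$, the network has \emph{strong} relays with $b=2/k$, whose
rates $a$ form a Poisson process with mean measure $k\pi^\pm$. It also has $k^4$
identical \emph{weak} relays with $b=1/k$ and total source rate $k/20$.

Let $t_1=1/(40M)$. The numbers of strong relays met exactly $j$ times by $t_1$,
for $j\ge1$, are independent Poisson variables with means
$k\int e^{-at_1}(at_1)^j/j!\,d\pi^\pm(a)$. Given these numbers, the observations
of a blind source up to $t_1$ have the same law in both cases. Expand the means
in powers of $a$. The terms of degree at most $M$ cancel, and $2at_1\le M/10$.
So the total variation distance between the two laws of the observations is at
most
\[
2k\sum_{l>M}\frac{(M/10)^l}{l!}\le2k(e/10)^M\le2/k .
\]

Let $Q$ count the weak relays met by $t_1$. Its law is the same in both cases,
and $\E Q\ge ck/L$. For $u\in[3,4]$, let $K(u)\le k$ count those whose stamp, as
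it stands at $t_1$, exceeds $u$. Then $|\E^+K(u)-\E^-K(u)|\le2$.

The following statements hold except with probability $O(k^{-2})$. No weak relay
is met twice by time $4$, so these stamps are final. Under $\P^-$, at most $k$
relays are met by time $4$, since the mean number is at most $0.95k$. Hence
$R^*(u)-R(u)\ge(Q-K(u))/k$. Under $\P^+$, at least $k$ strong relays are met by
time $3$, since the mean number is at least $\frac54(1-e^{-3})k$. Hence
$R^*(u)-R(u)\ge K(u)/k$. Adding the two cases,
\[
\E^-[A^*(4)-A(4)]+\E^+[A^*(4)-A(4)]\ge\frac{\E Q-O(1)}k\ge\frac cL .
\]
Since $A^*(4)\le8$, in each network $D^*(4)-D(4)\ge e^{-8}\E[A^*(4)-A(4)]$. Some
realization of one of the two random networks therefore has the required loss.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found the worst-case price of controlling two-hop routing by time-stamps
under a sample-path limit of $k$ copies, for Poisson contacts and large $k$. The
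lack of remote deletion costs only order $\log^2k/k$. Giving up feedback at the
source raises the price to at least order $1/\sqrt k$, and ignorance of the
network raises it to order $1/\log k$.

The constants were not optimized, and we make no claim for small $k$. Our
constraint is on memory; a simultaneous budget on transmissions is not covered.
The blind results concern one message with no prior observations. It would be
useful to know how long a source must observe the network before the rate
$\log^2k/k$ becomes attainable, and what happens for contacts that are not
Poisson.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:conc}}

Cut each axis into $O(k^4)$ intervals, each of which is a single point or has
marginal mean at most $1$. There are polynomially many rectangles made of these
intervals. The count in each is a sum of independent indicators, or is Poisson,
so Bernstein's inequality and a union bound apply. Any other rectangle lies
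between two of these whose means differ by at most $4$. For the conditional
statement, resample the data of the two relays. This changes each count by at
most $2$.\qed

\subsection*{Proof of Lemma~\ref{lem:rare}}

Let $n\le N$ be maximal with $\sum_{i\le n}\P(\sigma_i\le\tau)\le1/2$. Put
$\psi_i=1-\exp(-b_i(\tau-\sigma_i)^+)$ and $\beta=\min\{1,b_{n+1}\tau\}$. By
subadditivity, $1-e^{-A^*(\tau)}\le\sum_{i\le n}\psi_i+k\beta$. So the
expectation in the lemma is at most $\delta(\sum_{i\le n}\E\psi_i+k\beta)$.

If $i$ is the only one of the first $n$ relays met by $\tau$, the ideal
controller keeps it. Hence $D^*(\tau)\ge\frac12\sum_{i\le n}\E\psi_i$. If $n<N$,
one of the first $n+1$ relays is met by $\tau/2$ with probability at least
$1-e^{-1/4}$, so $D^*(\tau)\ge c\beta$. If $n=N$, then $\beta=0$.\qed

\subsection*{Proof of Proposition~\ref{prop:ledger}}

In this proof $C$ does not depend on $B,C_1,C_2,C_3$.

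\emph{Step 1: concentration.} On $[x_0-2L-1,x_0]$, apply Lemma~\ref{lem:conc} to
the entries to the core and to the exits from it. Since
$p_i(1-p_i)\le\dot p_i$, the variance of $X_0(x)$ is at most $V(x)+1$. Apply
Bernstein's inequality on a grid of mesh $1/L$, and interpolate using the counts
of entries and exits. This gives, throughout the window,
\begin{equation}\label{eq:core}
|G_0-\rho_0|\le C\sqrt{VL}\le\rho_0/4
\end{equation}
when $C_1$ is large.

Next fix a level $j$, a cell of its grid, and two integers in $\{0,\dots,k\}$ as
the values of the command at the ends of the cell. For this fixed command,
whether a relay starts an extension in the cell depends only on its own data. So
Lemma~\ref{lem:conc} applies. There are at most $k^4$ such choices. With the
required conditional probability, all these estimates hold together. They then
hold for the command that actually occurs, and the rest of the proof is
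deterministic.

Define $y^-$ by $\int_{y^-}^y\ell_j^{-1}=1$. Then $X_j(y)$ counts the accepted
starts in $(y^-,y]$, an interval that meets at most two cells. Put
\[
\bar X_j(y)=\int_{y^-}^y\min\{\varphi_j/\ell_j,\Lambda_j\}.
\]
Clipping gives $\varphi_j\le3\rho_{j-1}$ and $\bar X_j\le3\rho_{j-1}$. Therefore
\begin{equation}\label{eq:noise}
|X_j-\bar X_j|\le C\big(\sqrt{\rho_{j-1}L}+L\big),\qquad X_j\le C(\rho_{j-1}+L).
\end{equation}
This is the second assertion of the proposition.

\emph{Step 2: there are enough candidates.} Suppose $j\ge1$ and
$\rho_j(y)\ge C_2L^2/2$. For large $C_2$ this forces $V(y)>eV_0$. By
(\ref{eq:kappa}), it also forces $w_j/V=\kappa_j/\rho_{j-1}\le1/2$ at $y$. By
(\ref{eq:V}) and (\ref{eq:F}), we then have $F\ge V/2$ on $[y-1,y]$, and
$\Phi(y)-\Phi(y-1)\ge V(y)/2\ge w_j(y)$. Integrating the density $F/5$ over the
two kinds of candidates gives, at $y$,
\begin{equation}\label{eq:supply}
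\Lambda_j\ge\frac{Vs_j+w_j}{20}\ge\frac{\max\{Vs_j,w_j\}}{20}
=\frac{3\rho_{j-1}}{\ell_j}\ge\frac{\varphi_j}{\ell_j}.
\end{equation}

\emph{Step 3: induction over the levels.} Fix $x\in[x_0-2L,x_0]$. From now on
$V,\rho_j,w_j$ without an argument are evaluated at $x$. Let $j^*$ be the
largest $j$ with $\rho_j\ge C_2L^2$, or $0$ if there is none. By (\ref{eq:rho}),
$\rho_{j^*}\le BC_2L^2$. Put
\[
I_0=[x-5s_1,x],\quad\beta_0=1,\qquad
I_j=[x-s_j,x],\quad\beta_j=s_j+w_j/V\quad(j\ge1).
\]
The $s_j$ decrease geometrically. The $w_j/V$ increase geometrically, and are at
most $1/2$ for $1\le j\le j^*$. Hence $\sum_{j\le j^*}\sqrt{\beta_j}\le C$.

We claim that, for $0\le j\le j^*$ and $y,y+h\in I_j$ with $h\ge0$,
\begin{align}
|G_j(y)-\rho_j|&\le\rho_j/2,\label{eq:ind1}\\
|X_j(y+h)-X_j(y)|&\le2\rho_jh/s_j+C\big(\sqrt{\beta_jVhL}+L\big).\label{eq:ind2}
\end{align}
For $j=0$, the first bound follows from (\ref{eq:core}). The second follows from
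the counts of entries and exits, because $\E X_0=k'-\rho_0$ and
$|\rho_0'|\le\rho_0/s_0$.

Let $1\le j\le j^*$, and assume the claim for smaller indices. The interval
$[x-5s_j,x]$ lies in $I_l$ for every $l<j$. By (\ref{eq:ind2}), the oscillation
of $G_{j-1}$ on it is at most
\[
10\sum_{l<j}\rho_l\frac{s_j}{s_l}+C\sqrt{Vs_jL}+CL^2
\le C\Big(B^{-1/4}+\frac1{C_1}+\frac1{C_2}\Big)\rho_j\le\frac{\rho_j}{10}.
\]
Here we used $\rho_ls_j/s_l\le B^{-(j-l)/4}\rho_j$, which follows from
(\ref{eq:rho}), and took $B,C_1,C_2$ large.

On $[x-2s_j,x]$, the command $\varphi_j$ uses only samples from $[x-5s_j,x]$. By
(\ref{eq:ind1}) for $j-1$, none of these values is clipped. For every $y\in I_j$
they all lie within $\rho_j/8$ of $G_{j-1}(y)-\rho_j$. The same therefore holds
for $\varphi_j$ on $[x-2s_j,x]$, and its slope there is at most $\rho_j/(4s_j)$
in absolute value.

By (\ref{eq:supply}), for $y\in I_j$ the number
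$\bar X_j(y)=\int_{y^-}^y\varphi_j/\ell_j$ is a weighted average of these values
of $\varphi_j$. The error in (\ref{eq:noise}) is at most $\rho_j/8$, since
$\rho_{j-1}\le B\rho_j$ and $\rho_j\ge C_2L^2$. As $G_j=G_{j-1}-X_j$, this proves
(\ref{eq:ind1}).

Differentiating the average gives
\[
|\bar X_j'(y)|=\frac{|\varphi_j(y)-\varphi_j(y^-)|}{\ell_j(y)}\le\frac{\rho_j}{s_j},
\]
because $y-y^-\le1.01\ell_j(y)$. The increment of $X_j$ is the number of
accepted starts in $(y,y+h]$ minus the number in $(y^-,(y+h)^-]$. Each of these
intervals meets at most three cells. By (\ref{eq:supply}), the integral of
$\varphi_j/\ell_j$ over each is at most $\beta_jVh$. Step 1 now gives
(\ref{eq:ind2}). Its constant comes directly from Lemma~\ref{lem:conc}, so it
does not grow with $j$.

\emph{Step 4: the total.} By (\ref{eq:ind1}) and (\ref{eq:noise}),
\[
|X(x)-k'|\le|G_{j^*}(x)|+\sum_{j>j^*}X_j(x)\le C(\rho_{j^*}+L^2)\le CBC_2L^2 .
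\]
Taking $C_3\ge CBC_2$ completes the proof.\qed

\subsection*{Calculation of the bounds (\ref{eq:ET})}

The case $r=1$ is immediate, so let $r>1$ and $Z=Z_r$. The first bound follows
from $(r-1)^j\P(Z\ge j)\le\E r^Z=(2-1/r)^M$.

For the second, put $w=(r-1)y$ and $P_Z(w)=\sum_{j\le Z}(-w)^j/j!$. Then
$\E g_r(Y)=1-e^{-y}\E P_Z(w)$. Differentiating $e^wP_Z(w)$ shows that
\[
P_Z(w)-e^{-w}=\int_0^we^{s-w}\frac{(-s)^Z}{Z!}\,ds .
\]
Moreover $\E[(-s)^Z/Z!]=(1-1/r)^M\,\mathrm{Lag}_M(s/(r-1))$, where
$\mathrm{Lag}_M$ is the Laguerre polynomial of degree $M$. It satisfies
$|\mathrm{Lag}_M(z)|\le e^{z/2}$ for $z\ge0$ \cite{Szego}. The bias is therefore
at most $e^{-y/2}e^{-M/r}(1-e^{-w})$, which gives (\ref{eq:ET}).\qed

\end{document}
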